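# THE MINIMAX COMPLEXITY OF VARIANCE REDUCTION ON HIGH-DIMENSIONAL SCHATTEN BALLS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Weight decay confines Muon and its relatives to a norm ball. Variance reduction finds an $\epsilon$-stationary point there with $O(\epsilon^{-3})$ gradient evaluations, a rate usually called optimal. However, the standard lower bound needs a domain whose radius diverges as $\epsilon\to0$, and it yields only $\epsilon^{-2}$ on a fixed ball. We close this gap.

Consider an $L$-smooth objective with initial gap $\Delta$ on a Schatten-$p$ ball of radius $R$. Suppose the gradient noise has variance at most $\sigma^2$ and is $\delta$-Lipschitz in mean square. For small $\epsilon$, and $r\times n$ matrices with $n$ sufficiently large, the minimax number of rounds at batch size $b$ needed to reach Frank–Wolfe gap $R\epsilon$ is

$$\Theta\left(\min\{\Delta,LR^2\}\left[\frac{L}{\epsilon^2}+\frac{r^{\max\{1-2/p,0\}}\,\delta\min\{\sigma,\delta R\}}{b\,\epsilon^3}\right]\right).$$

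The lower bound covers randomized algorithms that reuse samples freely and query Hessian–vector products. When $\sigma\ge\delta R$, it holds even if every sample loss is the objective plus a bounded random quadratic form. A version of variance-reduced Schatten descent with weight decay attains it. For $p=2$, the lower bound also holds on the sphere.

## 1 INTRODUCTION

Matrix optimizers are usually run under a norm constraint. Muon (Jordan et al., 2024) with decoupled weight decay is a stochastic Frank–Wolfe method over a spectral-norm ball (Pethick et al., 2025; Sfyraki & Wang, 2025). Hyperball keeps each weight matrix on a Frobenius sphere (Wen et al., 2026).

Anonymous (2027) analyzes Stochastic Schatten Momentum Descent (SSMD) without constraints. With Momentum Variance Reduction (MVR) and a bound on centered gradient differences, that paper obtains complexity $O(\epsilon^{-3})$. It asks how norm constraints interact with Schatten geometry, and how the complexity depends on batch size. The exponent 3 is also known to be attainable on compact convex sets (Yurtsever et al., 2019; M. Zhang et al., 2020).

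The usual evidence for optimality is the lower bound of Arjevani et al. (2023). Its mean-squared smooth instance is a chain of about $\Delta\delta/(\sigma\epsilon)$ orthogonal links, each costing $\sigma^2/\epsilon^2$ samples. The noise that hides a link must switch on slowly, so each link has length about $\sigma/\delta$. The stationary points therefore lie at a distance of order $\epsilon^{-1/2}$.

A ball of radius $R$ holds only $R^2\delta^2/\sigma^2$ such links, which cost $\delta^2R^2/\epsilon^2$ samples in total. This difficulty is specific to variance reduction, since the chain behind the $\epsilon^{-4}$ bound has short links and bounded diameter. To our knowledge, it was open whether confining the weights permits a better exponent than 3.

*We show that in high dimension it does not, and we determine how the radius, rank and batch size enter the complexity at small $\epsilon$.*

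**Organization.** Section 2 defines the geometry and the oracle. Section 3 states the assumptions and results, and Section 4 concludes. Appendix A collects background facts. Appendices B, C and D prove the lower bound, the upper bound and the result on the sphere.

### 1.1 Summary of Results

Write $\kappa=r^{\max\{1-2/p,0\}}$, $\Delta_R=\min\{\Delta,LR^2\}$ and $\sigma_R=\min\{\sigma,\delta R\}$.

**A Challenge–Response Construction.** Our hard objective contains a weak bilinear term $\langle y,Ux\rangle$, and all the noise is in the matrix $U$. At stage $t$, the objective pulls $x$ toward a fresh random direction $v_t$. The bilinear term then pulls $y$ toward $Uv_t$. Only a correct response $y\approx Uv_t$ reveals $v_{t+1}$. Earlier work is useless for a fresh direction, so every stage forces a new estimation problem.

The variables $x$ and $y$ travel a distance $\lambda\asymp\sigma_R/\delta$ per stage, but they are reused. Progress is recorded in a third, noiseless variable, which needs length only $\sqrt{\epsilon\lambda/L}$ per stage. After $T\asymp\Delta_R/(\epsilon\lambda)$ stages, its norm is of order $\sqrt{\Delta_R/L}\le R$. This separation of scales is what makes the instance fit in the ball.

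**Informal Statement of Theorems.** Assume a Lipschitz gradient, bounded variance and a centered gradient-difference bound. Let $\epsilon$ be small, and put

$$\mathcal N:=\frac{L\Delta_R}{\epsilon^2}+\frac{\kappa\,\Delta_R\,\delta\,\sigma_R}{b\,\epsilon^3}.\tag{1}$$

**Theorem 1** (Informal statement of Theorem 3). *For sufficiently wide matrices, every algorithm with batch size $b$ needs $\Omega(\mathcal N)$ rounds. If $\sigma\ge\delta R$, this holds even for gradient noise that is linear in the weights and surely $\delta$-Lipschitz.*

**Theorem 2** (Informal statement of Theorem 4). *Algorithm 1 needs $O(\mathcal N)$ rounds.*

> **Algorithm 1: SSMD-MVR with weight decay**
>
> **Input:** step size $\eta$, momentum weight $a$, batch sizes $b_0$ and $b$, horizon $N$.
>
> 1. Let $\bar G$ be the mean of $b_0$ stochastic gradients at $0$.
> 2. Set $W_0=0$ if $\Delta\le LR^2$, and $W_0=-R\,\mathcal D_p(\bar G)$ otherwise.
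> 3. Set $g(W;\xi)=\nabla f(W;\xi)$ if $\sigma<\delta R$. Otherwise set $g(W;\xi)=\nabla f(W;\xi)-\nabla f(0;\xi)+\bar G$.
> 4. Let $M_0$ be the mean of $g(W_0;\xi)$ over $b_0$ fresh samples.
> 5. For $t=1,\dots,N$, let $g_t$ be the mean of $g(\cdot\,;\xi)$ over $b$ fresh samples, and set
> $$W_t=(1-\eta/R)W_{t-1}-\eta\,\mathcal D_p(M_{t-1}),\qquad M_t=g_t(W_t)+(1-a)\big(M_{t-1}-g_t(W_{t-1})\big).$$
>
> **Output:** an iterate drawn uniformly from $W_0,\dots,W_{N-1}$.

**Comparison to Related Works.** Table 1 lists the closest results at finite variance.

| Result | Domain | Condition on noise differences | Algorithms | Bound |
|---|---|---|---|---|
| Anonymous (2027) | Unbounded, Schatten | Centered, with growth | SSMD-MVR | $O(\epsilon^{-3})$ |
| M. Zhang et al. (2020) | Compact, Euclidean | Smooth samples | Frank–Wolfe | $O(\epsilon^{-3})$ |
| Arjevani et al. (2023) | Unbounded, Euclidean | Mean-squared smooth | Randomized, fresh samples | $\Omega(\epsilon^{-3})$ |
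| Fradin et al. (2025) | Unbounded, Euclidean | Centered | Zero-respecting | $\Omega(\epsilon^{-3})$ |
| J. Zhang & Lin (2026) | Unbounded, spectral | None | Randomized, fresh samples | $\Theta(r\epsilon^{-4})$ |
| **This paper** ($b=1$) | **Fixed Schatten ball** | Centered | **Randomized, any reuse** | $\Theta(\kappa\epsilon^{-3})$ |

*Table 1: Dependence on $\epsilon$, and on rank in the last two rows. All lower bounds require large dimension.*

The lower bound is the main contribution, and it uses several existing ideas.

- Gates, random rotations and squashing maps come from Carmon et al. (2020) and Arjevani et al. (2023).
- Revealing one row per sample to force a rank factor follows Hübler et al. (2026) and J. Zhang & Lin (2026). The latter also gate progress by a correlation score.
- Fresh directions released on a fixed schedule appear in the noiseless bound of H. Zhang et al. (2026), which uses a new block of variables for each stage.
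- Conditioning a random matrix on adaptive products is standard; see Braverman et al. (2020).

Arjevani et al. (2023) left almost-sure smoothness open. It has since been studied for unconstrained finite sums (see Zhou, 2026), and we claim no priority for that feature alone.

Algorithm 1 combines the estimator of Cutkosky & Orabona (2019), a Frank–Wolfe step and the control variate of Johnson & Zhang (2013). Its analysis is standard.

## 2 MATHEMATICAL PRELIMINARIES

We work in $\mathbb R^{r\times n}$ with $r\le n$ and conjugate exponents $p,q\in[1,\infty]$. We write $\|\cdot\|_p$ for the Schatten norm, so that $\|\cdot\|_2$ is the Frobenius norm. We write $|\cdot|$ for the Euclidean norm of a vector. Norm comparison gives

$$\|X\|_q\le\sqrt\kappa\,\|X\|_2,\qquad \|X\|_2\le\sqrt\kappa\,\|X\|_p.\tag{2}$$

Let $\mathcal D_p(M)$ maximize $\langle M,D\rangle$ over $\|D\|_p\le1$. The Hölder and triangle inequalities give

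$$\langle G,\mathcal D_p(M)\rangle\ge\|G\|_q-2\|M-G\|_q.\tag{3}$$

**Definition 1** (Normalized Frank–Wolfe Gap). On $\mathcal B=\{W:\|W\|_p\le R\}$, define

$$\mathcal G(W)=\frac1R\max_{V\in\mathcal B}\langle\nabla F(W),W-V\rangle=\|\nabla F(W)\|_q+\frac1R\langle\nabla F(W),W\rangle .$$

This quantity is nonnegative, and it vanishes exactly at constrained stationary points.

**Definition 2** (Rounds). A *$(b,K)$-algorithm* is a randomized procedure that runs in rounds. In each round it selects at most $b$ samples, each either fresh or previously drawn. For each sample $\xi$ it selects at most $K$ pairs $(W,E)$. It then receives $f(W;\xi)$, $\nabla f(W;\xi)$ and, where it exists, $\nabla^2f(W;\xi)[E]$. After the last round it outputs $\widehat W\in\mathcal B$.

Memory and computation are unrestricted. The hard instances are defined on the whole space and may be queried outside $\mathcal B$.

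## 3 MAIN THEORETICAL RESULTS

All parameters below are positive. Write $\zeta(W;\xi)=\nabla f(W;\xi)-\nabla F(W)$.

**Assumption 1** (Objective and Oracle). $F=\mathbb Ef(\cdot\,;\xi)$ is differentiable, $\mathbb E\zeta(W;\xi)=0$, and $F(0)-\min_{\mathcal B}F\le\Delta$.

**Assumption 2** (Schatten Smoothness). For $W,W'\in\mathcal B$, we have $\|\nabla F(W)-\nabla F(W')\|_q\le L\|W-W'\|_p$.

**Assumption 3** (Variance and Centered Differences). For $W,W'\in\mathcal B$,

$$\mathbb E\|\zeta(W;\xi)\|_2^2\le\sigma^2,\qquad \mathbb E\|\zeta(W;\xi)-\zeta(W';\xi)\|_2^2\le\delta^2\|W-W'\|_p^2 .$$

The difference condition is that of Qian et al. (2025). For $p\ge2$, the conditions of Anonymous (2027) with $L_1=\sigma_1=\delta_1=0$ imply Assumptions 2 and 3, with $L=\kappa L_0$.

Set $k=r$ if $p>2$ and $k=1$ otherwise, so that $\kappa=k^{1-2/p}$. The accuracy range is governed by

$$\epsilon_0=\min\left\{\frac{\sigma_R}{k^{1/p}},\ \frac{L\sigma_R}{\delta},\ \frac{\Delta_R\,\delta\,\sigma_R}{\sigma^2}\right\}.$$

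Since $\sigma_R\le\sigma$ and $\sigma_R\le\delta R$, we have

$$\epsilon_0\le LR,\qquad \epsilon_0^2\le L\Delta_R,\qquad \epsilon_0\le\Delta_R\delta/\sigma_R .\tag{4}$$

**Theorem 3** (Lower Bound on Schatten Balls). *There is an absolute constant $c>0$ with the following property. Fix $p,r,R,\Delta,L,\sigma,\delta,b,K$ and $0<\epsilon\le c\epsilon_0$, and let $n$ be sufficiently large in terms of these. For every $(b,K)$-algorithm using at most $c\,\mathcal N$ rounds, there is an instance satisfying Assumptions 1–3 on which*

$$\mathbb P\big(\mathcal G(\widehat W)>2\epsilon\big)\ge\tfrac34,\qquad\text{and hence}\qquad \mathbb E\,\mathcal G(\widehat W)>\epsilon .$$

*The instance can be chosen to have the following further properties.*

1. *$\nabla F$ is $(L/\kappa)$-Lipschitz in the Frobenius norm.*
2. *Assumption 3 also holds with the noise measured in $\|\cdot\|_q$.*
3. *If $\sigma\ge\delta R$, then $f(W;\xi)=F(W)+\frac12\langle W,H_\xi W\rangle$, where $H_\xi$ is a self-adjoint linear map with $\|H_\xi E\|_q\le\delta\|E\|_p$ for every $\xi$ and $E$.*

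The proof is in Appendix B. Properties 1 and 2 show that the bound survives under the clipped smoothness and Schatten-$q$ difference conditions of Anonymous (2027). Under property 3, every sample loss is $(L+\delta)$-smooth.

**Theorem 4** (Convergence of SSMD-MVR with Weight Decay). *Suppose Assumptions 1–3 hold and $0<\epsilon\le\epsilon_0$. Set*

$$\eta=\min\Big\{\frac{\epsilon}{8L},\frac{b\epsilon^2}{2^{13}\kappa\delta\sigma_R}\Big\},\quad a=\frac{2\delta\eta}{\sigma_R},\quad b_0=\Big\lceil\frac{2^{10}\kappa\sigma^2}{\epsilon^2}\Big\rceil,\quad N=\Big\lceil\frac{4\Delta_R}{\eta\epsilon}\Big\rceil .$$

*Then Algorithm 1 is a $(b,3)$-algorithm that uses only gradients at points of $\mathcal B$. It runs for $O(\mathcal N)$ rounds and satisfies $\mathbb E\,\mathcal G(\widehat W)\le\epsilon$.*

The proof is in Appendix C.

For $\epsilon\le c\epsilon_0$, $K\ge3$ and large $n$, the two theorems match up to absolute constants. In this regime the constraint has two effects: it caps the initial gap at $LR^2$ and the noise level at $\delta R$. The critical batch size, beyond which the number of rounds stops falling proportionally, is of order $\max\{1,\kappa\delta\sigma_R/(L\epsilon)\}$.

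**Corollary 1** (The Frobenius Sphere). *Let $p=2$ and require the output to lie on $\mathcal S=\{\|W\|_2=R\}$. Replace $\mathcal G$ by the norm of the tangential gradient. Replace the gap condition by $F(W_0)-\min_{\mathcal S}F\le\Delta$ for a given $W_0\in\mathcal S$, and keep the other assumptions. There is an absolute $c'>0$ such that, for $\epsilon\le c'\epsilon_0$ and a suitable large dimension, every $(b,K)$-algorithm needs more than $c'\mathcal N$ rounds to guarantee expected error at most $\epsilon$.*

The proof is in Appendix D.

## 4 CONCLUSION

For small $\epsilon$ and sufficiently wide matrices, variance-reduced Schatten descent with weight decay is minimax optimal under Assumptions 1–3, at every batch size. Appendix E.8 of Anonymous (2027) observes that existing analyses all reduce to tracking the gradient along the trajectory. Our construction shows why this cost cannot be avoided: an objective can demand an accurate gradient estimate at each of $\Theta(1/\epsilon)$ unpredictable points of a fixed ball.

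Four limitations remain.

- The lower bound counts accesses to samples, not distinct samples.
- The rank factor is proved for wide matrices and balls, not for square matrices or spheres.
- The third derivatives of the hard objective grow as $\epsilon\to0$, so a fixed Hessian Lipschitz constant is not covered.
- The upper bound does not include gradient-dependent growth of the smoothness or the noise.

## A BACKGROUND MATHEMATICS

Throughout, $C$, $C_j$ and $c_j$ denote absolute constants, and $\operatorname{avg}_i=\frac1k\sum_{i=1}^k$.

**Smooth primitives.** Fix a nondecreasing $C^\infty$ function $h$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $h_1=\sup h'$, and define

$$\alpha(u)=h(u-2),\quad \gamma(u)=h(4u-2),\quad \ell(u)=\int_{-\infty}^uh(v-1)\,dv,\quad \psi(u)=\int_{-\infty}^uh(v+2)h(4-v)\,dv .$$

Thus $\alpha$ rises from $0$ to $1$ on $[2,3]$, and $\gamma$ does so on $[\frac12,\frac34]$. We have $\ell=0$ on $(-\infty,1]$ and $\ell'=1$ on $[2,\infty)$. Also $0\le\psi\le6$, $\psi'\ge0$, and $\psi'=1$ on $[-1,3]$.

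For $\rho>0$, define the squashing map on $\mathbb R^d$ by

$$\chi_\rho(u)=\frac{u}{|u|}\int_0^{|u|}h(2-v/\rho)\,dv,\qquad\chi_\rho(0)=0 .$$

It is smooth, equals the identity on $\{|u|\le\rho\}$, and satisfies $|\chi_\rho(u)|\le\min\{|u|,2\rho\}$. Its Jacobian $\chi_\rho'$ is symmetric with norm at most $1$. Its second derivative has norm at most $C/\rho$.

**Row blocks.** Let $n\ge3kd$, and assign disjoint sets of $3d$ columns to the first $k$ rows. Let $w_i=(w_i^1,w_i^2,w_i^3)\in(\mathbb R^d)^3$ be $k^{1/p}$ times the entries of $W$ in row $i$ and its assigned columns.

**Lemma 1.** *For every $W$,*

$$\operatorname{avg}_i|w_i|\le\|W\|_p,\qquad |w_i|\le k^{1/p}\|W\|_p,\qquad \operatorname{avg}_i|w_i|^2\le\|W\|_2^2/\kappa\le\|W\|_p^2 .$$

*If $W$ vanishes outside the blocks, then $\|W\|_p\le\max_i|w_i|$.*

*Proof.* A matrix supported on the blocks has orthogonal rows, so its singular values are its row norms. This proves the last claim. Pairing a general $W$ with such matrices and using duality gives $k^{-1/p}\|(|w_i|)_i\|_{\ell_p}\le\|W\|_p$, which implies the first two bounds. The third follows from $\kappa=k^{1-2/p}$ and (2). □

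**Gaussian matrices.** A *Gaussian matrix* is $d\times d$ with independent $N(0,1/d)$ entries. It satisfies $\mathbb P(\|G\|_\infty>3)\le e^{-d/2}$ (Davidson & Szarek, 2001, Theorem II.13).

Given a finite family of such matrices, to *probe* a vector $u$ is to reveal $Gu$ and $G^\top u$ for every $G$ in the family.

**Lemma 2.** *Probe finitely many adaptively chosen vectors in a family of independent Gaussian matrices. Let $\Pi$ project onto the orthogonal complement of the probed vectors. Then each $G-\Pi G\Pi$ is determined by the transcript. Given the transcript, the matrices $\Pi G\Pi$ are independent, with independent $N(0,1/d)$ entries in an orthonormal basis of the range of $\Pi$.*

*Proof.* We use induction on the number of probes. Only the component of a new probe in the range of $\Pi$ gives new information. Choose an orthonormal basis of that range starting with this component. By rotation invariance, the entries in this basis are independent $N(0,1/d)$ variables. The probe reveals the first row and column, and leaves the law of the other entries unchanged. □

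## B THE LOWER BOUND

**The unscaled objective.** Fix $T\ge2$, orthonormal vectors $v_1,\dots,v_T\in\mathbb R^d$, and $d\times d$ matrices $U_1,\dots,U_k$. Call them *admissible* if

$$\|U_i\|_\infty\le3\quad\text{and}\quad|U_iv_t|^2\ge0.9\qquad\text{for all }i,t .$$

Lemmas 3–6 assume admissibility.

The variables are a challenge $x\in\mathbb R^d$, responses $y_1,\dots,y_k\in\mathbb R^d$, and a memory $z\in\mathbb R^d$. We use the Hilbert norm whose square is $|x|^2+\operatorname{avg}_i|y_i|^2+|z|^2$. The corresponding gradient components are $\nabla_x$, $\nabla_i=k\,\partial/\partial y_i$ and $\nabla_z$.

With a radius $\rho$ fixed below, define

$$z_t=\langle v_t,\chi_\rho(z)\rangle,\qquad s_t=\langle v_t,S(y)\rangle,\qquad S(y)=\operatorname{avg}_iU_i^\top\chi_5(y_i).$$

Note that $|S(y)|\le30$. With the convention $\alpha(z_{T+1})=0$, set

$$\hat v=\chi_1\Big(\sum_{t=1}^T\alpha(z_t)\big(1-\alpha(z_{t+1})\big)v_t\Big),$$

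$$P=B^2\langle\hat v,\chi_5(x)\rangle+\Lambda\sum_{t=1}^T\ell(z_t)+4\psi(z_1)+4\sum_{t=1}^{T-1}\big[\psi(z_t)\alpha(z_{t+1})+\psi(z_{t+1})\gamma(s_t)\big],\tag{5}$$

$$\Phi=\frac{B^2}{2}|x|^2+\frac B2\operatorname{avg}_i|y_i|^2+\frac12|z|^2-B\operatorname{avg}_i\langle\bar y_i,U_i\bar x\rangle-P .\tag{6}$$

There are two versions. In the *linear* version, $\bar x=x$ and $\bar y_i=y_i$. In the *squashed* version, $\bar x=\chi_5(x)$ and $\bar y_i=\chi_5(y_i)$. We write $\bar x'$ and $\bar y_i'$ for the Jacobians.

To fix the constants, regard the $s_t$ and $z_t$ as independent arguments of $P$.

- At most $3600$ of the scores $s_t$ exceed $\frac12$. Hence $(\partial P/\partial s_t)_t$ has norm at most a constant $C_1$ that does not depend on $B$ or $\Lambda$.
- Set $B=2000(1+3C_1)$ and $\Lambda=20B^2h_1+5$.
- The derivatives $\pi_t=\partial P/\partial z_t$ then satisfy $|\pi_t|\le C_2$. Set $\rho=(C_2+1)\sqrt T$.

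Differentiating (6) gives

$$\begin{aligned}
\nabla_x\Phi&=B^2(x-\phi_x), & \phi_x&=\chi_5'(x)\hat v+B^{-1}\bar x'\operatorname{avg}_iU_i^\top\bar y_i,\\
\nabla_i\Phi&=B(y_i-\phi_i), & \phi_i&=\bar y_i'U_i\bar x+B^{-1}\chi_5'(y_i)U_i\textstyle\sum_t(\partial P/\partial s_t)v_t,\\
\nabla_z\Phi&=z-\phi_z, & \phi_z&=\chi_\rho'(z)\textstyle\sum_t\pi_tv_t .
\end{aligned}\tag{7}$$

**Lemma 3** (Regularity). *There is $C_3\ge1$ such that the Hessian of $\Phi$ has norm at most $C_3$ everywhere, and $\Phi(0)-\inf\Phi\le C_3T$.*

**Lemma 4** (Every Challenge Must Be Answered). *Let $\Gamma=|\nabla_x\Phi|+\operatorname{avg}_i|\nabla_i\Phi|+|\nabla_z\Phi|$. If $\Gamma\le1$, then $z_T\ge3$.*

**Scaling.** Given $\lambda>0$, put $A=8\epsilon\lambda$ and $\tau=16\sqrt{C_3A/L}$. Define $F(W)=A\,\Phi(x,y,z)$, where

$$x=\frac1\lambda\operatorname{avg}_iw_i^1,\qquad y_i=\frac{16}\lambda w_i^2,\qquad z=\frac1\tau\operatorname{avg}_iw_i^3 .$$

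**Lemma 5** (The Instance Fits in the Ball). *Let $C_4=2048C_3$, and let $c_1$ be sufficiently small. Suppose*

$$C_4\epsilon/L\le\lambda\le R/10,\qquad 2\le T\le c_1\Delta_R/(\epsilon\lambda).\tag{8}$$

*Then $F(0)-\inf F\le\Delta$, and $F$ satisfies Assumption 2 and property 1 of Theorem 3. If $W\in\mathcal B$ and $z_T<3$, then $\mathcal G(W)>2\epsilon$ and $\|\nabla F(W)\|_q>4\epsilon$.*

**The oracles.** The *noiseless oracle* has $f(\cdot\,;\xi)=F$.

The *noisy oracle* has a parameter $\nu\ge1$. A sample is $\xi=(I,Z)$, where $I$ is uniform on $\{1,\dots,k\}$ and $Z$ is an independent Gaussian matrix. The loss $f(\cdot\,;\xi)$ is obtained from $F$ by replacing $\operatorname{avg}_i\langle\bar y_i,U_i\bar x\rangle$ in (6) with

$$\langle\bar y_I,Y\bar x\rangle,\qquad Y=U_I+\nu Z\,\mathbf 1\{\|Z\|_\infty\le3\}.\tag{9}$$

The truncation is symmetric, so this oracle is unbiased.

**Lemma 6** (Noise Bounds). *Let $c_2$ be sufficiently small. Let $\lambda=\sigma_R/(10\delta)$ and $\nu=c_2\sigma_R/(k^{1/p}\epsilon)$, and suppose $\nu\ge1$. The squashed version satisfies Assumption 3 and property 2. If $\sigma\ge\delta R$, the linear version satisfies Assumption 3 and properties 2 and 3.*

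**Lemma 7** (Cost of the Challenges). *Draw $v_1,\dots,v_T$ as a uniformly random orthonormal family. Independently, draw $U_1,\dots,U_k$ as independent Gaussian matrices. Set $H=1$ for the noiseless oracle, and $H=1+\lfloor k\nu^2/(3200b)\rfloor$ for the noisy oracle.*

*Consider a $(b,K)$-algorithm with at most $(T-1)H$ rounds. The probability that the instance is admissible and the output has $z_T<1$ tends to $1$ as $d\to\infty$, uniformly over such algorithms.*

### B.1 Proof of Theorem 3

We use two choices of parameters. In both, $T=\lfloor c_1\Delta_R/(\epsilon\lambda)\rfloor$.

First take the noiseless oracle with $\lambda=C_4\epsilon/L$. For small $c$, the bounds (4) imply (8). Then $(T-1)H$ is at least an absolute constant times $L\Delta_R/\epsilon^2$. Assumption 3 and properties 2 and 3 hold trivially.

Next take the noisy oracle with the parameters of Lemma 6. Use the linear version if $\sigma\ge\delta R$, and the squashed version otherwise. For small $c$, the definition of $\epsilon_0$ and (4) give $\nu\ge1$ and (8). Moreover,

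$$(T-1)H\ \ge\ \frac{c_1\Delta_R}{4\epsilon\lambda}\cdot\frac{c_2^2\,\kappa\,\sigma_R^2}{3200\,b\,\epsilon^2}\ =\ \frac{c_1c_2^2}{1280}\cdot\frac{\kappa\Delta_R\delta\sigma_R}{b\epsilon^3}.$$

Select the choice that corresponds to the larger term of (1). For small $c$, we then have $c\,\mathcal N\le(T-1)H$.

Take $d$ so large that the probability in Lemma 7 is at least $\frac34$, and let $n\ge3kd$. By averaging, there is an admissible instance on which the output has $z_T<1$ with probability at least $\frac34$. Lemmas 5 and 6 finish the proof. □

### B.2 Proofs of the Intermediate Lemmas

*Proof of Lemma 3.* View $P$ as a function of $\chi_5(x)$, $(s_t)$ and $(z_t)$. All terms of (5) except the first together have a Hessian with boundedly many nonzero entries per row, each of them bounded.

The map $(z_t)\mapsto(\alpha(z_t)(1-\alpha(z_{t+1})))_t$ has bounded first and second derivatives from $\ell_2$ to $\ell_2$. Indeed, each output depends on two adjacent inputs, and $\|e\|_{\ell_4}\le\|e\|_{\ell_2}$. So $\hat v$ and its first two derivatives are bounded. Since $|\chi_5(x)|\le10$, the Hessian of $P$ in these arguments is bounded.

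The inner maps $\chi_5$ and $S$ have bounded first and second derivatives in our Hilbert norm. The corresponding first derivatives of $P$ have norms at most $2B^2$ and $C_1$. For the memory, the first derivative of $P$ has norm at most $C_2\sqrt T$, while the second derivative of $\chi_\rho$ is at most $C/\sqrt T$. The chain rule therefore bounds the Hessian of $P$ in $(x,y,z)$. The other terms of (6) have bounded Hessians in both versions.

For the gap, $B\ge9$ gives

$$\tfrac{B^2}2|x|^2+\tfrac B2\operatorname{avg}_i|y_i|^2-3B|x|\operatorname{avg}_i|y_i|\ge0 .$$

Also $P\le20B^2+\Lambda\sqrt T|z|+48T$. Hence $\Phi\ge-CT$, while $\Phi(0)\le0$. □

*Proof of Lemma 4.* **Memory.** By (7), $|z|\le1+C_2\sqrt T\le\rho$. Thus $\chi_\rho(z)=z$, its Jacobian is the identity, and $|z_t-\pi_t|\le1$ for all $t$.

The first term of (5) contributes at most $20B^2h_1$ to $|\pi_t|$, and it contributes nothing unless $z_t\in(2,3)$. All other contributions are nonnegative. If $z_t\in(2,3)$, then $\pi_t\ge\Lambda-20B^2h_1=5$, which contradicts $|z_t-\pi_t|\le1$. So $z_t\notin(2,3)$, and consequently $\pi_t\ge0$ and $z_t\ge-1$.

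Call $t$ *set* if $z_t\ge3$. If $t$ is not set, then $z_t\in[-1,2]$ and $\psi'(z_t)=1$. With the convention $\gamma(s_0)=0$, we obtain

$$3\ge\pi_t\ge4\big[\mathbf 1\{t=1\}+\alpha(z_{t+1})+\gamma(s_{t-1})\big].$$

It follows that $t\ne1$, that $t+1$ is not set, and that $s_{t-1}<\frac34$.

The set indices therefore form an interval $\{1,\dots,t\}$ with $t\ge1$. Suppose $t<T$. Then $\hat v=v_t$ and $s_t<\frac34$. We derive a contradiction.

**Challenge.** Put $\beta_i=(|\nabla_i\Phi|+3C_1)/B$, so that $\operatorname{avg}_i\beta_i\le1/2000$. By (7),

$$|y_i-\bar y_i'U_i\bar x|\le\beta_i .\tag{10}$$

In particular, $\operatorname{avg}_i|y_i|\le3|x|+1$. The first line of (7) now gives

$$|x-\chi_5'(x)v_t|\le(9|x|+4)/B .$$

Since $B\ge2000$, this forces $|x|\le\frac43$. Hence $\bar x=x$, the Jacobian $\chi_5'(x)$ is the identity, and $|x-v_t|\le16/2000$.

**Response.** If $\beta_i\le1$, then (10) gives $|y_i|\le5$, and therefore $|\chi_5(y_i)-U_ix|\le\beta_i$. If $\beta_i>1$, then $|\chi_5(y_i)-U_ix|\le14\le14\beta_i$. Thus

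$$s_t=\operatorname{avg}_i\langle U_iv_t,\chi_5(y_i)\rangle\ge0.9-3\Big(\frac{14}{2000}+\frac{48}{2000}\Big)>\frac34 .$$

This contradiction shows that $t=T$. □

*Proof of Lemma 5.* The lower bound on $\lambda$ in (8) is equivalent to $\tau\le\lambda$. By Lemma 1, the Hilbert norm of $(x,y,z)$ is at most $16\|W\|_2/(\tau\sqrt\kappa)$. So $\nabla F$ is Frobenius-Lipschitz with constant $256AC_3/(\tau^2\kappa)=L/\kappa$. By (2), Assumption 2 follows.

For small $c_1$, the gap is at most $AC_3T\le8C_3c_1\Delta_R\le\Delta$. Similarly,

$$(4\rho\tau)^2\le C\,T\epsilon\lambda/L\le Cc_1\Delta_R/L\le R^2 .$$

Now let $W\in\mathcal B$ and put $\varrho=R/\lambda\ge10$. Lemma 1 gives $|x|\le\varrho$ and $\operatorname{avg}_i|y_i|\le16\varrho$. By (7),

$$|\phi_x|\le2+\frac{48\varrho}B\le\frac\varrho4,\qquad|\phi_i|\le3\varrho+1\le4\varrho,\qquad|\phi_z|\le\rho\le\frac R{4\tau}.\tag{11}$$

Assign the radii $\varrho/2$, $8\varrho$ and $R/(2\tau)$ to the blocks $x$, $y_i$ and $z$. Each radius is at least $\varrho/2$. Any $(x',y',z')$ within these radii is the image of the block matrix with $w_i=(\lambda x',\lambda y_i'/16,\tau z')$. That matrix lies in $\mathcal B$ by Lemma 1.

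Consider one block, with variable $u$, radius $\varrho_u$ and gradient $g=\mu(u-\phi)$, where $\mu>0$. By (11), $|\phi|\le\varrho_u/2$. Hence

$$\max_{|u'|\le\varrho_u}\langle g,u-u'\rangle=\frac{|g|^2}\mu+\langle g,\phi\rangle+\varrho_u|g|\ge\frac{\varrho_u}2|g| .$$

Sum over the blocks, with weight $1/k$ on each response. This gives $R\,\mathcal G(W)\ge A\varrho\Gamma/4$, that is, $\mathcal G(W)\ge2\epsilon\Gamma$. The same test matrices give $R\|\nabla F(W)\|_q\ge A\varrho\Gamma/2$, that is, $\|\nabla F(W)\|_q\ge4\epsilon\Gamma$. If $z_T<3$, Lemma 4 gives $\Gamma>1$. □

*Proof of Lemma 6.* Put $Q_\xi(W)=AB\langle\bar y_I,Y\bar x\rangle$, so that $\zeta=\mathbb E\nabla Q_\xi-\nabla Q_\xi$. Centering at most doubles a uniform or root-mean-square bound, so it suffices to bound $\nabla Q_\xi$. We have $\|Y\|_\infty\le6\nu$, and

$$\nu k^{1/p}A/\lambda=8c_2\sigma_R,\qquad \nu k^{1/p}A/\lambda^2=80c_2\delta .\tag{12}$$

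For a direction $E$, Lemma 1 gives

$$|x(E)|\le\frac{\|E\|_p}\lambda,\qquad |y_I(E)|\le\frac{16k^{1/p}\|E\|_p}\lambda,\qquad \big(\mathbb E|y_I(E)|^2\big)^{1/2}\le\frac{16\|E\|_p}\lambda .$$

In the squashed version, write $\omega(E)=|x(E)|+|y_I(E)|$. At every point,

$$|\langle\nabla Q_\xi,E'\rangle|\le C\nu A\,\omega(E'),\qquad|\nabla^2Q_\xi[E,E']|\le C\nu A\,\omega(E)\,\omega(E').$$

Take the supremum over $\|E'\|_p\le1$. By (12), the first bound gives $\|\nabla Q_\xi\|_q\le Cc_2\sigma_R$. Integrating the second bound along a segment and taking the mean square gives

$$\big(\mathbb E\|\nabla Q_\xi(W+E)-\nabla Q_\xi(W)\|_q^2\big)^{1/2}\le Cc_2\delta\|E\|_p .$$

In the linear version, $Q_\xi$ is a quadratic form. For every $\xi$,

$$|\nabla^2Q_\xi[E,E']|\le6\nu AB\big(|y_I(E)||x(E')|+|y_I(E')||x(E)|\big)\le Cc_2\delta\|E\|_p\|E'\|_p .$$

For small $c_2$, this proves property 3. It also gives $\|\zeta(W;\xi)\|_q\le\delta R\le\sigma$ on $\mathcal B$.

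In both versions, the Frobenius bounds follow from the Schatten-$q$ bounds. Indeed, either $q<2$, or $k=1$ and the noise is supported on a single row. □

*Proof of Lemma 7.* Fix the algorithm's random seed, and pad its run to exactly $(T-1)H$ rounds. It uses at most $J=(T-1)Hb$ samples $(I_j,Z_j)$. Below, "with high probability" means with probability tending to $1$ as $d\to\infty$. Every union bound is over a number of events that depends on neither $d$ nor the algorithm.

**Step 1: a censored run.** Let $P_t$ be defined by (5) with $T$ replaced by $t$, including in $\hat v$ and its convention, but with $\rho$ unchanged. This function is determined by $v_1,\dots,v_t$ and the vectors $U_iv_l$ with $l<t$. It agrees with $P$ on the open set

$$\{z_l<1\text{ for all }l>t\}\cap\{s_l<\tfrac12\text{ for all }l\ge t\}.\tag{13}$$

Divide the rounds into stages $t=1,\dots,T-1$, each of $H$ rounds. In the *censored run*, queries in stage $t$ are answered with $P_t$ in place of $P$. They also use the untruncated matrices $Y_j=U_{I_j}+\nu Z_j$ in (9).

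With high probability, the instance is admissible and every $\|Z_j\|_\infty\le3$. Here we use the norm bound of Appendix A and the fact that $d|U_iv_t|^2$ is $\chi^2_d$-distributed. Suppose in addition that every censored query in stage $t$ lies in (13). Then induction on the rounds shows that the true and censored runs coincide. It therefore suffices to analyze the censored run.

**Step 2: future directions.** Condition on the matrices, the indices $I_j$, and $v_1,\dots,v_t$. This determines every query in stage $t$, together with its vectors $\chi_\rho(z)$ and $S(y)$. Their norms are at most $2\rho$ and $10\max_i\|U_i\|_\infty$.

For $l>t$, the vector $v_l$ is conditionally uniform on the unit sphere of a subspace of dimension $d-t$. By Chebyshev's inequality, $z_l<1$ and $s_l<\frac12$ with high probability. The censored output does not use $v_T$, so the same argument gives $z_T<1$ there.

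It remains to show that $s_t<\frac12$ for every query in stage $t$.

**Step 3: earlier stages give negligible information.** Fix $t$, and condition on $v_1,\dots,v_{t-1}$ and all the $I_j$. In the family $\{U_i,Z_j\}$, probe $v_1,\dots,v_{t-1}$. For each query $(W,E)$ of an earlier stage, also probe $\bar x$, all the $\bar y_i$, and their derivatives in the direction $E$.

These probes determine all answers in the earlier stages. Their number is at most $Q=T+(2k+2)JK$. Let $\mathcal F$ be the resulting information and let $\Pi$ be the projector of Lemma 2. Write $\widetilde G=\Pi G\Pi$ for each matrix $G$.

Given $\mathcal F$ and all the matrices, $v_t$ is uniform on the unit sphere of $\{v_1,\dots,v_{t-1}\}^\perp$. The matrix $U_i-\widetilde U_i$ has rank at most $2Q$ and operator norm at most $2\|U_i\|_\infty$. So the conditional second moment of $|(U_i-\widetilde U_i)v_t|$ is at most $8Q\|U_i\|_\infty^2/(d-T)$. Hence

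$$\max_i|(U_i-\widetilde U_i)v_t|\to0\quad\text{in probability.}\tag{14}$$

**Step 4: the current stage has too few samples.** Reveal $v_t$. This does not change the conditional law in Lemma 2. Whenever sample $j$ is accessed in stage $t$, reveal the whole matrix $\widetilde Y_j$. Together with $\mathcal F$, this determines $Y_j$, and hence the answers for that sample.

Fix a round of stage $t$, and let $\mathcal H$ be everything revealed before it. The queries of this round are $\mathcal H$-measurable. Let $J_i$ be the set of samples with $I_j=i$ accessed so far in this stage. Then

$$\sum_i|J_i|\le(H-1)b\le k\nu^2/3200 .$$

Each newly accessed index is determined by past observations, and its $\widetilde Z_j$ is independent of those observations and of the $\widetilde U_i$. The Gaussian posterior formula therefore applies inductively. Given $\mathcal H$, the matrices $\widetilde U_i$ are independent and Gaussian. In an orthonormal basis of the range of $\Pi$, their entries are independent with variance at most $1/d$. Their means are

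$$\mu_i=\frac1{|J_i|+\nu^2}\sum_{j\in J_i}\widetilde Y_j .$$

For the noiseless oracle, $H=1$, so nothing has yet been accessed in this stage. The same description then holds with $\mu_i=0$.

For the noisy oracle, fix any set $\mathcal J$ of samples sharing a row index. Given $\mathcal F$ and $v_t$, the vector $\sum_{j\in\mathcal J}\widetilde Y_jv_t$ is centered Gaussian. Its covariance is at most $|\mathcal J|(|\mathcal J|+\nu^2)/d$ times the identity. With high probability, its squared norm is at most $2|\mathcal J|(|\mathcal J|+\nu^2)$, simultaneously for all of the at most $2^J$ such sets. On that event $|\mu_iv_t|^2\le2|J_i|/\nu^2$, and Cauchy–Schwarz gives

$$\operatorname{avg}_i|\mu_iv_t|\le\sqrt{2/3200}=1/40 .\tag{15}$$

For any query of the round, decompose its score as

$$s_t=\operatorname{avg}_i\big\langle\chi_5(y_i),\ (U_i-\widetilde U_i)v_t+(\widetilde U_i-\mu_i)v_t+\mu_iv_t\big\rangle .$$

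Recall that $|\chi_5(y_i)|\le10$. The first part tends to zero in probability by (14). Given $\mathcal H$, the second part is centered Gaussian with variance at most $100/d$. The third part is at most $\frac14$ by (15). So $s_t<\frac12$ with high probability, and a union bound over the queries completes the proof. □

## C CONVERGENCE OF SSMD-MVR WITH WEIGHT DECAY

*Proof of Theorem 4.* The condition $\epsilon\le\epsilon_0$ gives $\eta\le R/8$ and $a\le\frac14$. Each update is a convex combination of $W_{t-1}$ and $-R\mathcal D_p(M_{t-1})$. Hence $W_t\in\mathcal B$ and $\|W_t-W_{t-1}\|_p\le2\eta$.

**Initialization.** Let $e_0=\bar G-\nabla F(0)$. By (2), $\mathbb E\|e_0\|_q\le\epsilon/32$.

Suppose $\Delta>LR^2$. Then $W_0$ minimizes $\langle\bar G,\cdot\rangle$ over $\mathcal B$. For every $V\in\mathcal B$, smoothness at the origin gives

$$F(W_0)-F(V)\le\langle\nabla F(0),W_0-V\rangle+LR^2\le2R\|e_0\|_q+LR^2 .$$

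Since $\epsilon\le LR$, either choice of $W_0$ satisfies $\mathbb EF(W_0)-\min_{\mathcal B}F\le2\Delta_R$.

**Tracking.** Put $e=e_0$ if $\sigma\ge\delta R$, and $e=0$ otherwise. Given $\bar G$, the estimator $g(W;\xi)$ has mean $\nabla F(W)+e$ and variance at most $\sigma_R^2$. Its centered differences are those of $\nabla f$.

Let $\zeta_t=g_t-\nabla F-e$ and $E_t=M_t-\nabla F(W_t)-e$. Then

$$E_t=(1-a)E_{t-1}+a\,\zeta_t(W_t)+(1-a)\big[\zeta_t(W_t)-\zeta_t(W_{t-1})\big].$$

The last two terms are conditionally centered. Therefore

$$\mathbb E\|E_t\|_2^2\le(1-a)\,\mathbb E\|E_{t-1}\|_2^2+\frac{(a\sigma_R+2\delta\eta)^2}b=(1-a)\,\mathbb E\|E_{t-1}\|_2^2+a\,\frac{8\delta\sigma_R\eta}b .$$

Both $\mathbb E\|E_0\|_2^2$ and $8\delta\sigma_R\eta/b$ are at most $\epsilon^2/(2^{10}\kappa)$. By induction, the same bound holds for every $\mathbb E\|E_t\|_2^2$. With (2), this gives $\mathbb E\|M_t-\nabla F(W_t)\|_q\le\epsilon/16$.

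**Descent.** Smoothness and (3) give

$$F(W_{t+1})\le F(W_t)-\eta\,\mathcal G(W_t)+2\eta\|M_t-\nabla F(W_t)\|_q+2L\eta^2 .$$

Summing over $t<N$ and taking expectations yields

$$\mathbb E\,\mathcal G(\widehat W)\le\frac{2\Delta_R}{\eta N}+\frac\epsilon8+2L\eta\le\frac\epsilon2+\frac\epsilon8+\frac\epsilon4\le\epsilon .$$

The number of rounds is $N+2\lceil b_0/b\rceil$. This is $O(\mathcal N)$, because $\epsilon\le\epsilon_0$ implies both $1\le L\Delta_R/\epsilon^2$ and $\sigma^2/\epsilon^2\le\Delta_R\delta\sigma_R/\epsilon^3$. □

## D THE FROBENIUS SPHERE

*Proof of Corollary 1.* On a sphere, maxima are also stationary points. We therefore place the hard objective at one pole and its negative at the other.

Take either choice of parameters from Appendix B.1, in the squashed version, with $p=2$, $r=1$ and $n=3d$. Denote its objective and losses by $F_0(u)$ and $f_0(u;\xi)$. We have $|F_0(0)|\le24A$ and $|\nabla F_0(0)|=4A/\tau$. Since $A\le L\tau^2/256$ and $\tau\le R/10$, smoothness gives

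$$|F_0|\le LR^2,\qquad|\nabla F_0|\le2LR\qquad\text{on }\{|u|\le R\}.$$

For $W=(u,\theta)\in\mathbb R^{3d+1}$, put $\varphi(u)=h(3-4|u|/R)$ and define

$$f(W;\xi)=\big(2h(\tfrac\theta R+\tfrac12)-1\big)\,\varphi(u)\,\big(f_0(u;\xi)-2LR^2\big)-\big(1-\varphi(u)\big)LR\,\theta .$$

One query to $f_0$ simulates one query to $f$, so Lemma 7 applies.

**Assumptions.** Derivatives of order $j$ of the two cutoffs are $O(R^{-j})$. For $j\le2$, derivatives of order $j$ of $f_0-F_0$ are $O(\nu A\lambda^{-j})$ for the noisy oracle, and zero for the noiseless one. By the product rule, (12) and $\lambda\le R$, Assumptions 2 and 3 hold with constants $CL$, $C\sigma$ and $C\delta$. Starting from parameters divided by $C$ changes $\epsilon_0$ and $\mathcal N$ only by constant factors.

On $\mathcal S$, the condition $\varphi\ne0$ implies $|\theta|>R/2$. Hence $F(u,-\theta)=-F(u,\theta)$ there. On the upper hemisphere, $F$ equals

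$$\Psi(u)=\varphi\cdot(F_0-2LR^2)-(1-\varphi)LR\sqrt{R^2-|u|^2}.$$

Since $F_0-2LR^2\le-LR\sqrt{R^2-|u|^2}$, we have $F_0-2LR^2\le\Psi\le0$. So the gap from $W_0=(0,R)$ is at most $\Delta$.

**Stationary points.** The same inequality, and the fact that $\varphi$ decreases radially, give

$$\nabla\Psi=\varphi\nabla F_0+\mu u\qquad\text{with }\mu\ge(1-\varphi)L .$$

For $|u|\le3R/4$, the tangential gradient has norm at least $(|\theta|/R)\,|\nabla\Psi|\ge|\nabla\Psi|/2$. There are three regions.

- If $|u|\le R/2$, then $\nabla\Psi=\nabla F_0$. By Lemma 5, its norm exceeds $4\epsilon$ whenever $z_T<3$.
- If $R/2\le|u|\le3R/4$, one of the three blocks of $u$, say $u^j$, has norm at least $R/(2\sqrt3)$. By (7) and (11), the gradient of $F_0$ in that block has the form $\mu_j(u^j-\phi^j)$, with $|\phi^j|\le R/4$ and $\mu_j\ge A/\lambda^2\ge80\epsilon/R$. Its component along $u^j$ is therefore at least $3\epsilon$. Also $L|u^j|\ge3\epsilon$ for small $c'$. Hence $|\nabla\Psi|\ge3\epsilon$.
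- If $|u|\ge3R/4$, then $F=-LR\theta$. Its tangential gradient has norm $L|u|\ge3\epsilon$.

Thus the tangential gradient has norm at least $3\epsilon/2$ wherever $z_T<3$. By Lemma 7 and averaging, there is an admissible instance on which the output has $z_T<1$ with probability at least $\frac34$. On that instance, the expected error is at least $9\epsilon/8>\epsilon$. □
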